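# WHICH INVERSE STRONGLY MONOTONE OPERATORS COME FROM THE SPLIT FEASIBILITY PROBLEM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu and Su (Fixed Point Theory 12 (2011), 489-496) analysed the CQ algorithm by treating $f=A^t(I-P_Q)A$ as an inverse strongly monotone operator. We determine which operators arise in this way, inconsistent problems being allowed. An operator on $\mathbb R^n$ has this form with $\|A\|^2\le L$ if and only if it is $L$-Lipschitz and is the gradient of the square of a nonnegative convex function. One can then take $Q\subset\mathbb R^{n+1}$. A two-point inequality decides whether prescribed values of the operator and its potential can be extended. The theorem has no polyhedral counterpart: some piecewise linear operator on $\mathbb R^4$ has this form with $\|A\|=1$, but never with $\|A\|\le1$ and $Q$ a polyhedron. Finally, for Yang's normalized steps, every infinite orbit of a weakly inverse strongly monotone gradient with a zero in $C$ is the orbit of a split feasibility problem with $Q$ compact and $A$ of full column rank.

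**Key Words and Phrases:** Split feasibility problem, CQ algorithm, projection, inverse strongly monotone operator, dilation, interpolation.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 52A41, 90C25.

## 1. Introduction

Let $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ be nonempty closed convex sets and let $A$ be an $m\times n$ matrix. The split feasibility problem (SFP) of Censor and Elfving [6] asks for a point $x$ with

$$x\in C\quad\text{and}\quad Ax\in Q.\tag{1.1}$$

Byrne's CQ algorithm [5] is the iteration $x_{k+1}=P_C(x_k-\tau f(x_k))$, where

$$f=A^t(I-P_Q)A.\tag{1.2}$$

Since the admissible values of $\tau$ depend on $\|A\|$, Yang [16] proposed the normalized iteration

$$x_{k+1}=P_C\Big(x_k-\varrho_k\frac{f(x_k)}{\|f(x_k)\|}\Big),\tag{1.3}$$

$$\varrho_k>0,\qquad\sum_k\varrho_k=\infty,\qquad\sum_k\varrho_k^2<\infty.\tag{1.4}$$

He proved convergence for bounded $Q$ and for $A$ of full column rank. Wang, Xu and Su [15] removed both conditions. Their method retains only the inverse strong monotonicity of (1.2), and it works for every weakly inverse strongly monotone operator with a zero in $C$.

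We ask how much this passage from the SFP to an operator forgets. *Which operators have the form (1.2), and can the orbits of (1.3) tell them from the others?*

Several neighbouring cases are known. Zarantonello [17] characterized projections, that is, the case $A=I$, through the equation $\nabla\frac12\|f\|^2=f$. Bauschke, Bui and Wang [3] determined when sums and averages of projections are projections. Moreau [12] characterized the larger class of proximal mappings. In the linear theory, every positive contraction is a compression of an orthogonal projection [10]. Chazal, Cohen-Steiner and Mérigot [7] showed that a nonnegative function whose square is 1-semiconcave is the restriction of the distance to a closed set in $\mathbb R^{n+1}$, which need not be convex. We know of no description of (1.2) for general $A$ and convex $Q$.

Our answer has three parts.

1. The operators (1.2) with $\|A\|^2\le L$ are exactly the $L$-Lipschitz gradients of squares of nonnegative convex functions (Theorem 3.2). This is a dilation theorem for metric projections. It follows from an extension theorem (Theorem 3.1), which is the analogue for this class of the smooth convex interpolation theorems in [2, 14].

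2. A piecewise linear operator of this form need not come from a polyhedron, in any dimension, when $\|A\|$ is required to be as small as possible (Theorem 3.8).

3. Normalization erases the condition found in the first part. Under (1.4), the infinite orbits of (1.3) for weakly inverse strongly monotone gradients with a zero in $C$ all occur for consistent problems satisfying Yang's two conditions (Theorem 4.1 and Corollary 4.2).

Section 2 contains definitions and two lemmas. Section 3 treats the operators, and Section 4 treats their orbits.

## 2. Preliminaries

We write $d_Q$ for the distance to $Q$. For a differentiable function $h$, put

$$D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle.$$

The following facts are standard (see [4, 12, 13]).

**Lemma 2.1.** *Let $Q$ be nonempty, closed and convex.*

(i) *$q=P_Qy$ if and only if $q\in Q$ and $\langle y-q,q'-q\rangle\le0$ for all $q'\in Q$.*

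(ii) *The functions $d_Q$ and $\|\cdot\|^2-d_Q^2$ are convex, and $\nabla\frac12d_Q^2=I-P_Q$ is nonexpansive.*

(iii) *A differentiable convex function $h$ has an $L$-Lipschitz gradient if and only if $\frac L2\|\cdot\|^2-h$ is convex. In that case*

$$\tfrac1L\|\nabla h(x)-\nabla h(y)\|^2\le2D_h(y,x)\le L\|x-y\|^2.$$

(iv) *Let $\psi$ be a finite convex function and let $h(x)=\min_z\{\psi(z)+\frac12\|x-z\|^2\}$. If $\xi\in\partial\psi(z)$, then $\nabla h(z+\xi)=\xi$ and $h(z+\xi)=\psi(z)+\frac12\|\xi\|^2$.*

(v) *If $\psi$ in* (iv) *is quadratic on each of finitely many polyhedra covering the space, then $\nabla h$ is piecewise affine. If $Q$ is a polyhedron, then $P_Q$ is piecewise affine.*

**Definition 2.2.** Let $f:\mathbb R^n\to\mathbb R^n$.

(i) $f$ is *weakly inverse strongly monotone* (wism) if $\langle f(x)-f(y),x-y\rangle\ge\gamma(x,y)\|f(x)-f(y)\|^2$ for some continuous positive function $\gamma$. It is *inverse strongly monotone* (ism) if $\gamma$ can be taken constant.

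(ii) A pair $(A,Q)$ satisfying (1.2), in any dimension $m$, is a *realization* of $f$. If one exists, $f$ is a *split feasibility operator*.

(iii) The *residual* of a realization is $g=d_Q\circ A$, and its *potential* is $h=g^2/2$, so that $\nabla h=f$. The realization is *consistent* if $g$ has a zero.

For $L>0$ we denote by $A_L:\mathbb R^n\to\mathbb R^{n+1}$ the matrix given by $A_Lx=(\sqrt L\,x,0)$.

**Lemma 2.3.** *Let $(A,Q)$ be a realization of $f$ with potential $h$, and put $v=(I-P_Q)A$. Then*

$$\|v(x)-v(y)\|^2\le2D_h(y,x),\qquad x,y\in\mathbb R^n.$$

*Proof.* We have $\|v\|^2=2h$, $A^tv=f$ and $P_QAx=Ax-v(x)$. By Lemma 2.1(i),

$$0\ge\langle v(x),P_QAy-P_QAx\rangle=\langle f(x),y-x\rangle+2h(x)-\langle v(x),v(y)\rangle.$$

The right-hand side equals $\frac12\|v(x)-v(y)\|^2-D_h(y,x)$. □

## 3. Split feasibility operators and their characterization

We begin with data given on an arbitrary set.

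**Theorem 3.1.** *Let $E\subset\mathbb R^n$ be nonempty, let $h:E\to\mathbb R$ and $f:E\to\mathbb R^n$, and let $L>0$. The following are equivalent.*

(i) *There is a pair $(A,Q)$ with $\|A\|^2\le L$ such that $h=\frac12d_Q^2\circ A$ and $f=A^t(I-P_Q)A$ on $E$.*

(ii) *$h$ extends to a nonnegative differentiable function on $\mathbb R^n$ whose square root is convex and whose gradient is an $L$-Lipschitz extension of $f$.*

(iii) *$2h\ge\|f\|^2/L$ on $E$, and with $s=(2h-\|f\|^2/L)^{1/2}$ we have, for all $x,y\in E$,*

$$h(y)\ge h(x)+\langle f(x),y-x\rangle+\frac1{2L}\|f(x)-f(y)\|^2+\frac12\big(s(x)-s(y)\big)^2.\tag{3.1}$$

(iv) *Statement* (i) *holds with $m=n+1$ and $A=A_L$.*

*In* (iv) *the set $Q$ can be chosen compact if $E$ is bounded, and a polytope if $E$ is finite.*

*Proof.* The implication (iv)⇒(i) is trivial, and (i)⇒(ii) follows from Lemma 2.1(ii). For the other two implications, note that (3.1) expands to

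$$2h(x)+\langle f(x),y-x\rangle\le\frac1L\langle f(x),f(y)\rangle+s(x)s(y).\tag{3.2}$$

(ii)⇒(iii). We may assume that $E=\mathbb R^n$. Put $g=\sqrt{2h}$. For all $x$ and $w$,

$$g(x)g(w)\ge2h(x)+\langle f(x),w-x\rangle.$$

If $g(x)>0$, this is the gradient inequality for $g$ at $x$. If $g(x)=0$, then $f(x)=0$ and both sides vanish. Since $(g(w)-tg(x))^2\ge0$, we obtain for every $t\ge0$

$$h(w)\ge t\big(2h(x)+\langle f(x),w-x\rangle\big)-t^2h(x).\tag{3.3}$$

On the other hand, the Lipschitz continuity of $f$ gives

$$h(w)\le h(y)+\langle f(y),w-y\rangle+\frac L2\|w-y\|^2.\tag{3.4}$$

Combining (3.3) and (3.4) at $w=y+(tf(x)-f(y))/L$ yields

$$t\big(2h(x)+\langle f(x),y-x\rangle\big)-t^2h(x)\le h(y)-\frac1{2L}\|f(y)-tf(x)\|^2.$$

The choice $t=0$ shows that $s$ is well defined. For $t>0$ the inequality reads

$$2h(x)+\langle f(x),y-x\rangle-\frac1L\langle f(x),f(y)\rangle\le\frac{s(y)^2}{2t}+\frac{t\,s(x)^2}2.$$

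The infimum of the right-hand side over $t>0$ is $s(x)s(y)$. This proves (3.2).

(iii)⇒(iv). For $x\in E$ define

$$v(x)=\big(f(x)/\sqrt L,\ s(x)\big),\qquad q(x)=A_Lx-v(x),$$

and let $Q$ be the closed convex hull of $q(E)$. Then $A_L^tv=f$ and $\|v\|^2=2h$. Inequality (3.2) says precisely that

$$\langle v(x),q(y)-q(x)\rangle\le0,\qquad x,y\in E.$$

By Lemma 2.1(i), $P_QA_Lx=q(x)$ for $x\in E$, which gives (iv). In particular $q$ is Lipschitz on $E$, and the last assertion follows. □

The choice $t=1$ in this proof gives the classical inequality of [2, 14], which is (3.1) without its last term. The convexity of $\sqrt h$ is what allows $t$ to vary.

Taking $E=\mathbb R^n$, we obtain the converse of [15, Lemma 2.3] that we were looking for.

**Theorem 3.2.** *An operator $f:\mathbb R^n\to\mathbb R^n$ has a realization with $\|A\|^2\le L$ if and only if $f$ is $L$-Lipschitz and $f=\nabla(g^2/2)$ for some convex function $g\ge0$. In that case $f$ has a realization $(A_L,Q)$ with $Q\subset\mathbb R^{n+1}$ and residual $g$.*

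*Consequently, a consistent realization exists if and only if $g$ can be chosen to have a zero. For a nonzero split feasibility operator, the least value of $\|A\|^2$ over all realizations is its Lipschitz constant.*

The matrix can also be prescribed.

**Corollary 3.3.** *Let $A$ be an $m\times n$ matrix of rank less than $m$. Then $f=A^t(I-P_Q)A$ for some $Q$ if and only if $f=\nabla h$, where $h\ge0$ and both $\sqrt h$ and $\frac12\|A\cdot\|^2-h$ are convex. In particular, for such a matrix the operators (1.2) form a convex set.*

*Proof.* Necessity follows from Lemma 2.1(ii). Conversely, on each line parallel to $\ker A$ the function $h$ is convex, concave and nonnegative, hence constant. Thus $h=\tilde h\circ A$, where $\tilde h$ is defined on the range $V$ of $A$. The function $\tilde h$ has a convex square root and, by Lemma 2.1(iii), a nonexpansive gradient.

Apply Theorem 3.2 in $V$ with $L=1$, and identify $V\times\mathbb R$ with $V\oplus\mathbb Re$, where $e\in\mathbb R^m$ is a unit vector orthogonal to $V$. The resulting set satisfies $h=\frac12d_Q^2\circ A$.

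The last assertion holds because $(\lambda g_1^2+(1-\lambda)g_2^2)^{1/2}$ is convex whenever $g_1,g_2\ge0$ are convex and $0\le\lambda\le1$. □

**Remark 3.4.** With $Q$ as in Theorem 3.2 and $Q'=Q/\sqrt L$, we have

$$P_{C\times\{0\}}P_{Q'}(x,0)=\big(P_C(x-f(x)/L),\,0\big).$$

So the CQ algorithm with step $1/L$ is a method of alternating projections in $\mathbb R^{n+1}$, however large $m$ is. We do not claim that $P_{Q'}$ is cheaper to evaluate than $P_Q$. The proofs of Theorems 3.1 and 3.2 also work in real Hilbert spaces, with "compact" replaced by "bounded".

**Example 3.5.** (a) Adding (3.1) to the same inequality with $x$ and $y$ exchanged gives a strengthened form of inverse strong monotonicity:

$$\langle f(x)-f(y),x-y\rangle\ge\tfrac1L\|f(x)-f(y)\|^2+(s(x)-s(y))^2.$$

If $f(x)=f(y)$, it follows that $s(x)=s(y)$ and $h(x)=h(y)$. Then (3.1), used in both orders, gives $\langle f(x),y-x\rangle=0$. Hence $P_{[-1,1]}$, an ism gradient on $\mathbb R$, is not a split feasibility operator.

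(b) The nonnegative antiderivatives of $f=I+P_{[-1,1]}$ are given by

$$2h(x)=\begin{cases}2x^2+c,&|x|\le1,\\(|x|+1)^2+c-2,&|x|\ge1,\end{cases}\qquad c\ge0.$$

Here $\sqrt h$ is convex exactly when $c\ge2$. Thus $f$ is a split feasibility operator and $f(0)=0$, yet in every realization $Q$ is at distance at least $\sqrt2$ from the range of $A$.

On bounded sets, inconsistent problems are almost as general as smooth convex minimization.

**Corollary 3.6.** *Let $\varphi$ be strongly convex with an $L'$-Lipschitz gradient, where $L'<L$, and let $E$ be bounded. For all large $c$, the data $h=\varphi+c$ and $f=\nabla\varphi$ on $E$ satisfy the conditions of Theorem 3.1.*

*Proof.* Let $\mu>0$ be the modulus of strong convexity. By Lemma 2.1(iii),

$$2D_\varphi(y,x)\ge\tfrac1L\|f(x)-f(y)\|^2+(1-L'/L)\mu\|x-y\|^2.$$

The function $s^2=2\varphi+2c-\|f\|^2/L$ is Lipschitz on $E$ with a constant independent of $c$, and $\inf_Es\to\infty$ as $c\to\infty$. So the Lipschitz constant of $s$ on $E$ tends to $0$, and (3.1) holds for large $c$. □

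**Remark 3.7.** Fix $N$ stepsizes and take $C=\mathbb R^n$. Let $\varphi$ be convex with an $L$-Lipschitz gradient and a minimizer $x_*$. Apply Corollary 3.6 to $(1-2\varepsilon)\varphi+\frac{\varepsilon L}2\|\cdot-x_*\|^2$, with $E$ consisting of $x_*$ and the iterates, and let $\varepsilon\to0$. This shows that the supremum of

$$\big(h(x_{N+1})-h(x_*)\big)/\|x_1-x_*\|^2$$

is the same over potentials of possibly inconsistent problems with $\|A\|^2\le L$ as over all such $\varphi$. Jeong and Hong [11] proved that the latter supremum, taken over all dimensions, is at least $cLN^{-\log_2(1+\sqrt2)}$ for every choice of stepsizes, with an absolute constant $c>0$. Their bound therefore holds for the CQ algorithm on this class.

By Theorem 3.1, finitely many values of a split feasibility operator can always be matched by a polytope without increasing $\|A\|$. One might expect the same for an operator with finitely many linear pieces. This is false. The obstruction resembles the dense crease patterns of the fold-and-cut problem [9, Chapter 17].

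**Theorem 3.8.** *There is a piecewise linear operator $f$ on $\mathbb R^4$, with Lipschitz constant $1$, which has a consistent realization with $\|A\|=1$ but has no realization, in any dimension, with $\|A\|\le1$ and $Q$ a polyhedron.*

*Proof.* **Step 1: the operator.** Identify $\mathbb R^4$ with $\mathbb C^2$ and let

$$S(z_1,z_2)=(e^{i\pi/4}z_1,\ e^{3i\pi/4}z_2).$$

Then $S$ is orthogonal, $S^4=-I$, $\det S=1$ and $\operatorname{tr}S=0$. Choose a real unit vector $p_0=(r_1,r_2)$ with $r_1^2-r_2^2=2\sqrt2/3$, and put

$$p_j=S^jp_0,\qquad a_j=p_{j+1}-p_j,\qquad c_j=\tfrac12(p_j+p_{j+1}).$$

For $d=0,1,2,3,4$ the product $\langle p_j,p_{j+d}\rangle$ equals $1,\frac23,0,-\frac23,-1$, respectively. In particular $\|a_j\|^2=\frac23$ and $a_{j+4}=-a_j$. Define

$$G(x)=\max_{0\le j\le3}d_{\mathbb Ra_j}(x),\qquad\psi(x)=\tfrac12G(x)^2=\tfrac12\|x\|^2-\tfrac34\min_{0\le j\le3}\langle a_j,x\rangle^2.$$

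The function $G$ is convex and $\psi\circ S=\psi$. Moreover, $\psi$ is a quadratic form on each of the cones cut out by the hyperplanes $(a_i\pm a_j)^\perp$, $0\le i<j\le3$.

Let $h$ be the envelope of $\psi$ in Lemma 2.1(iv), and let $f=\nabla h$. Then $h=\frac12d_K^2\circ A_1$, where $K$ is the epigraph of $G$. So $(A_1,K)$ is a consistent realization of $f$. The operator $f$ is positively homogeneous, and it is piecewise linear by Lemma 2.1(v).

A direct computation gives

$$\begin{aligned}3\big(\langle a_j,p_0+ta_0\rangle\big)_{j=0}^3&=(2t-1,\ t-2,\ -2,\ -1-t),\\3\big(\langle a_j,p_1+ta_1\rangle\big)_{j=0}^3&=(1+t,\ 2t-1,\ t-2,\ -2).\end{aligned}\tag{3.5}$$

At $p_1$ the minimum defining $\psi$ is attained for $j=0$ and $j=1$. Hence $\psi$ has two distinct subgradients there, $p_1-a_0/2$ and $p_1+a_1/2$. By Lemma 2.1(iv), the Lipschitz constant of $f$ is exactly $1$.

**Step 2: an auxiliary map.** Suppose that $(A,Q)$ realizes $f$, with $\|A\|\le1$ and $Q$ a polyhedron. Then $v=(I-P_Q)A$ is continuous and piecewise affine, $A^tv=f$, and $\|v\|^2=2h+\kappa$ for a constant $\kappa$. Put $B=(I-AA^t)^{1/2}$.

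For $\xi\in\partial\psi(z)$ and $\xi'\in\partial\psi(z')$, Lemmas 2.3 and 2.1(iv) give

$$\begin{aligned}\|Bv(z+\xi)-Bv(z'+\xi')\|^2&\le2D_h(z'+\xi',z+\xi)-\|\xi-\xi'\|^2\\&=2\big(\psi(z')-\psi(z)-\langle\xi,z'-z\rangle\big).\end{aligned}\tag{3.6}$$

Taking $z=z'$ shows that $w(z):=Bv(z+\xi)$ does not depend on the choice of $\xi\in\partial\psi(z)$. Furthermore,

$$\|w(z)\|^2=2h(z+\xi)+\kappa-\|\xi\|^2=2\psi(z)+\kappa.\tag{3.7}$$

If $\psi$ is constant on a segment, every subgradient at its midpoint is orthogonal to the segment. By (3.6), $w$ is then constant on that segment. Therefore *$w$ is constant along every polygonal path on which $\psi$ is constant.*

**Step 3: going around the octagon.** Put $\nu=a_0+a_1=p_2-p_0$, so that $\|\nu\|^2=2$. Let $R=I-\nu\nu^t$ be the reflection in $\nu^\perp$. It exchanges $p_0$ and $p_2$ and fixes $p_1$. Hence $Ra_0=-a_1$ and $Rc_0=c_1$.

Consider the path $[c_0,p_1]\cup[p_1,c_1]$. By (3.5), on this path $|\langle a_2,x\rangle|$ and $|\langle a_3,x\rangle|$ are at least $\frac12$, while the smaller of $|\langle a_0,x\rangle|$ and $|\langle a_1,x\rangle|$ is at most $\frac13$. So on an $R$-invariant neighbourhood of the path,

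$$\psi(x)=\tfrac12\|x\|^2-\tfrac34\min\{\langle a_0,x\rangle^2,\langle a_1,x\rangle^2\},$$

and $\psi\circ R=\psi$ there.

Let $T=\{p_0,p_1\}^\perp$ and let $y\in T$ be small. We have $\langle\nu,c_0\rangle=-\frac12$ and $\langle\nu,a_0\rangle=1$. Thus the ray from $c_0+y$ in the direction $a_0$ meets $\nu^\perp$ at a point $b$ close to $p_1$. On $[c_0+y,b]$ we have

$$0\le\langle a_0,x\rangle\le-\langle a_1,x\rangle,$$

so $\psi=\frac12d_{\mathbb Ra_0}^2$ on this segment, and $\psi$ is constant on it. By reflection, $\psi$ is constant on $[b,c_1+Ry]$ as well.

Put $M=S^{-1}R$. This orthogonal map exchanges $p_0$ and $p_1$, so it preserves $T$. We have just joined $c_0+y$ to $S(c_0+My)$ by a polygonal path on which $\psi$ is constant. Since $\psi\circ S=\psi$ and $S^8=I$, eight repetitions give

$$w(c_0+y)=w(c_0+M^8y)\quad\text{for all small }y\in T.\tag{3.8}$$

**Step 4: the contradiction.** On the span of $p_0$ and $p_1$, the map $M$ has trace $0$ and determinant $-1$. Since $\det M=-1$, its restriction to $T$ is a rotation, through an angle $\alpha$ say. We have

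$$2\cos\alpha=\operatorname{tr}M=-\langle S\nu,\nu\rangle=-\langle p_3-p_1,p_2-p_0\rangle=-\tfrac43.$$

This number is not an algebraic integer, so $\alpha/\pi$ is irrational.

By (3.5), $\psi=\frac12d_{\mathbb Ra_0}^2$ near $c_0$. For small $y\in T$ it follows that $\nabla\psi(c_0+y)=c_0+y$. Hence

$$W(y):=w(c_0+y)=Bv(2c_0+2y)$$

is continuous and piecewise affine on a small disc in $T$. By (3.8) and the irrationality of $\alpha/\pi$, it is constant on each circle centred at $0$.

Take an open subset of the disc on which $W$ is affine. It contains a circular arc on which $W$ is constant, so $W$ is constant on the whole subset. But (3.7) gives $\|W(y)\|^2=\|c_0\|^2+\|y\|^2+\kappa$, which is not constant on any open set. □

## 4. Iterative algorithms and their orbits

The unnormalized iteration can detect the restriction in Theorem 3.2. By Example 3.5(a), a step $y=x-\tau f(x)$ with $\tau>0$ and $f(x)\ne0$ never leaves a split feasibility operator unchanged. The iteration (1.3) uses only the directions of $f$, and we now determine which directions can occur.

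Let $(x_k)$ be a bounded sequence in $\mathbb R^n$ and let $(u_k)$ be unit vectors. For $j\ne k$ we write

$$k\to j\quad\text{if}\quad\langle u_k,x_j-x_k\rangle\ge0.$$

A *chain* is a sequence of indices $k_1\to k_2\to\cdots$. Condition (iii) below is an infinite version of the revealed preference axioms of Afriat [1] and of Chiappori and Rochet [8]. The choice of rapidly decreasing levels in the proof is also modelled on that theory.

**Theorem 4.1.** *The following are equivalent.*

(i) *There is a pair $(A,Q)$ such that $A^t(I-P_Q)Ax_k$ is a positive multiple of $u_k$ for every $k$, and $Az\in Q$ for every cluster point $z$ of $(x_k)$.*

(ii) *There is a convex function $\varphi:\mathbb R^n\to\mathbb R$, minimized by every cluster point and by no $x_k$, such that each $\partial\varphi(x_k)$ contains a positive multiple of $u_k$. Moreover, either $\varphi$ is differentiable or the values $\varphi(x_k)$ are pairwise distinct.*

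(iii) *$\langle u_k,z-x_k\rangle<0$ for every $k$ and every cluster point $z$; there is no infinite chain of distinct indices; and $u_k$ is constant along every closed chain.*

(iv) *Statement* (i) *holds with $A=A_1$ and $Q\subset\mathbb R^{n+1}$ compact.*

*Proof.* The implication (iv)⇒(i) is trivial. For (i)⇒(ii), take for $\varphi$ the potential.

(ii)⇒(iii). Let $\xi_k\in\partial\varphi(x_k)$ be a positive multiple of $u_k$. For a cluster point $z$ we have

$$\langle\xi_k,z-x_k\rangle\le\varphi(z)-\varphi(x_k)<0.$$

If $k\to j$, then $\varphi(x_j)\ge\varphi(x_k)$. Since $\min\varphi<\varphi(x_k)$ and $\varphi(x_k)\to\min\varphi$, there is no infinite chain of distinct indices.

Along a closed chain the values $\varphi(x_k)$ coincide, so such a chain can exist only in the differentiable case. There, $k\to j$ and $\varphi(x_j)=\varphi(x_k)$ force $\varphi(x_j)=\varphi(x_k)+\langle\xi_k,x_j-x_k\rangle$. Thus $\xi_k\in\partial\varphi(x_j)$, and $u_j=u_k$.

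(iii)⇒(iv). By the condition on cluster points, each $k$ has only finitely many successors. By König's lemma, only finitely many indices can be reached from $k$ by chains.

Call two indices equivalent if they are equal or lie on a common closed chain. The equivalence classes are finite. We list first those reachable from $1$, then the new ones reachable from $2$, and so on, placing each class after all other classes reachable from it. This gives an enumeration $K_1,K_2,\dots$ such that

$$k\in K_a,\quad j\in K_b,\quad k\to j\quad\Longrightarrow\quad b\le a.$$

On $K_a$ the vector $u_k$ has a constant value $e_a$. The number $\langle e_a,x_k\rangle$ is nondecreasing along closed chains in $K_a$, so it also has a constant value $\beta_a$.

The points $x_j$ with $j\in\bigcup_{b>a}K_b$, together with the cluster points, form a compact set. On this set $\beta_a-\langle e_a,\cdot\rangle$ is positive. Let $\delta_a>0$ be its minimum. Then $\delta_a\le\Delta$, where $\Delta$ is the diameter of $\{x_k\}$. Define

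$$\varepsilon_1=\tfrac12,\qquad\gamma_a=\varepsilon_a\delta_a,\qquad\varepsilon_{a+1}=\frac{\gamma_a}{4\Delta},\qquad n_a=\Big(\varepsilon_ae_a,\ \sqrt{1-\varepsilon_a^2}\Big).$$

Both $(\varepsilon_a)$ and $(\gamma_a)$ decrease to $0$. The $n_a$ are unit vectors, and $\langle n_a,n_b\rangle\ge\frac12$ for all $a,b$.

For $k\in K_a$ put $q_k=(x_k,0)-\gamma_an_a$, and let $Q$ be the closed convex hull of these points. The set $Q$ is compact and contains $(z,0)$ for every cluster point $z$. For $k\in K_a$ and $j\in K_b$,

$$\langle n_a,q_j-q_k\rangle=\varepsilon_a\langle e_a,x_j-x_k\rangle+\gamma_a-\gamma_b\langle n_a,n_b\rangle.$$

This number is $0$ if $b=a$. If $b>a$, it is at most $-\varepsilon_a\delta_a+\gamma_a=0$. If $b<a$, it is at most $2\varepsilon_a\Delta-\gamma_{a-1}/2=0$. By Lemma 2.1(i), $P_Q(x_k,0)=q_k$, and therefore

$$A_1^t(I-P_Q)A_1x_k=\gamma_a\varepsilon_au_k.\qquad\square$$

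The next result shows that the two conditions removed in [15] exclude no infinite orbit of the normalized algorithm on a consistent problem.

**Corollary 4.2.** *Assume (1.4). Let $f$ be a wism gradient with a zero in $C$, for example the operator (1.2) of a solvable problem (1.1). Then every infinite orbit of (1.3) is also an orbit of (1.3), with the same $C$ and the same $\varrho_k$, for a solvable problem (1.1) in which $Q\subset\mathbb R^{n+1}$ is compact and $A$ has full column rank.*

*Proof.* Write $f=\nabla\varphi$. The function $\varphi$ is convex because $f$ is monotone. By [15, Theorem 3.6], under the present assumptions the orbit converges to a point $\hat x\in C\cap f^{-1}(0)$. Thus Theorem 4.1(ii) holds with $u_k=f(x_k)/\|f(x_k)\|$. The pair $(A_1,Q)$ of Theorem 4.1(iv) produces the same directions, hence the same iterates, and $\hat x$ solves the new problem. □

The same conclusion holds for an orbit of the normalized projected subgradient method on a nonsmooth convex function, provided that it converges to an unconstrained minimizer and its function values are pairwise distinct and not minimal.

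The gradient assumption in Corollary 4.2 cannot be dropped. The operator $f(\xi,\eta)=(\xi-\eta,\xi+\eta)$ is ism. With $C=\mathbb R^2$ and $\varrho_1=\varrho_2=\varrho_3=\sqrt2$, the orbit of $(1,0)$ visits $(0,-1)$, $(-1,0)$ and $(0,1)$. This gives the closed chain $1\to4\to3\to2\to1$ with four different directions, which Theorem 4.1 forbids.

**Remark 4.3.** The proof of Theorem 3.8 uses the bound $\|A\|\le1$ in an essential way. We do not know whether every piecewise affine split feasibility operator has a polyhedral realization when $\|A\|^2$ is allowed to exceed its Lipschitz constant.
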